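# Learning T-conjugated stabilizers requires quadratic quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state hidden subgroup problem (StateHSP) over $N$ copies of the dihedral group of order 8 has a polynomial-time algorithm that stores $O(N^2)$ qubits. We prove that this storage is optimal. For an absolute constant $c>0$, a learner with $cN^2$ qubits of quantum memory needs $2^{cN}$ copies of the $2N$-qubit input. This holds for noiseless pure states, with unlimited classical memory and computation, and with a quantum memory that stays coherent throughout the experiment. We prove the same bound for coset states. As a consequence, the coset-state approach to isomorphism of $n$-vertex graphs needs $\Omega(n^2)$ qubits or exponentially many samples.

## I. Introduction

In the StateHSP, one receives copies of a state and must find the subgroup that fixes it [1]. For abelian groups, Fourier sampling solves the problem one copy at a time [2]. Lee, Gross, Fukami and Jiang [3] studied a non-abelian case, which arises when a Pauli stabilizer is conjugated by $T$ gates in unknown locations.

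Let $\mathcal D_4=\langle r,s: r^2=s^4=e,\ rsr=s^{-1}\rangle$. Its *doubled representation* on two qubits is $U_2(r^ts^k)=(X^te^{i\pi kZ/4})^{\otimes2}$. Taking tensor products over $N$ sites gives a representation $U_2^N$ of $\mathcal D_4^N$.

**Definition I.1 (Multiple-Squares StateHSP [3]).** We receive copies of a $2N$-qubit state $|\Psi\rangle$. For some involution $h\in\mathcal D_4^N$,

1. $U_2^N(h)|\Psi\rangle=|\Psi\rangle$;
2. $|\langle\Psi|U_2^N(g)|\Psi\rangle|\le1-\varepsilon$ for all $g\notin\{e,h\}$.

The task is to find $h$.

**Fact 1 ([3]).** For constant $\varepsilon$, this problem can be solved with high probability from $O(N^2)$ copies, using constant-depth circuits and polynomial classical time.

The circuits are shallow but wide. A parity measurement reduces each copy to $N$ qubits, and up to $N+1$ reduced copies are stored until some of their parities add to zero. Algorithms for more general nilpotent groups also combine many copies [4, 5]. Ref. [3] asks which resources a StateHSP really requires. Could a better algorithm process the copies as they arrive and keep only a few?

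We show that it cannot. For Definition I.1 with $\varepsilon=1/3$, the quantum memory needed to learn from subexponentially many copies is $\Theta(N^2)$ qubits.

### Outline of work

Section II defines the model and reviews earlier lower bounds. Section III collects the representation theory. Section IV states the lower bound for mixed states, including coset states, and derives it from two propositions, which are proved in Sec. V. Section VI extends the bound to pure states, and hence to Definition I.1.

## II. Setup

### A. Problem and motivation

**Definition II.1 (Learner with $q$ qubits of memory).** The learner has a register $Q$ of dimension $2^q$ and receives $m$ copies, one at a time. On receiving a copy $C$, it applies an arbitrary quantum instrument $\{\mathcal N_{\tau,o}\}_o$ from $QC$ to $Q$. Here $\tau$ is the record of all earlier outcomes, and the new outcome $o$ is appended to it. The final answer is a function of the record.

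Only quantum information carried between arrivals is counted. The record, the running time and the workspace within a step are unlimited. There are two reasons to study the Multiple-Squares group in this model.

*(a) The price of non-Pauli stabilizers.* A doubled Pauli stabilizer can be learned with $q=0$. Our hard instances use only the operators $I$, $X$ and $TXT^\dagger$. This small change raises the memory requirement to the size of $\Theta(N)$ whole copies.

*(b) The width of hidden subgroup algorithms.* The standard approach to the hidden subgroup problem (HSP) produces a stream of coset states. It is natural to hope that a sieve could merge them as they arrive, using space comparable to a single state. Our result rules this out for every group containing $\mathcal D_4^N$ whose coset states have $o(N^2)$ qubits. The symmetric groups are examples.

### B. Connection to previous lower bounds

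The closest earlier result is due to Hallgren, Moore, Rötteler, Russell and Sen [6]. They showed that graph isomorphism, and the HSP over suitable direct powers, require joint measurements on $\Omega(\log|G|)$ coset states. Their learner measures disjoint batches and passes only classical information between them.

A lower bound on batch size need not bound memory, because a small register can interact coherently with many copies. Batch hierarchies are known [7], and Ref. [8], which studies memory hierarchies with qubit reuse, exhibits batch separations that collapse to the width of about two copies.

Definition II.1 follows Chen, Cotler, Huang and Li [9], whose bound for Pauli estimation is nontrivial for memories smaller than one copy. Further tradeoffs appear in Refs. [10–12]. We know of no earlier superlinear bound in this model for a hidden subgroup problem, or for a task whose inputs are pure states.

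Raz's quadratic bound for parity learning [13] has been extended to quantum memory [14, 15]. Those results must also restrict classical memory, since the samples are classical. Our potential function is inspired by the progress measures in that literature. Our localization of a top eigenvector is in the spirit of the IMS formula [16].

## III. Representation preliminaries

Throughout, $N$ is sufficiently large.

*Hard instances.* We draw $h$ uniformly from
$$\mathcal C=\{r\}\times\{e,r,rs\}^{N-1},$$
and write $\mathbb E_h$ for this average. These are involutions with distinct images in the quotient by the center, $\mathcal D_4^N/\langle s^2\rangle^N\cong\mathbb Z_2^{2N}$.

A unitary representation $W$ splits into *parity sectors* $W_\pi$, $\pi\in\mathbb Z_2^N$. On $W_\pi$, the element $s^2$ at site $i$ acts as $(-1)^{\pi_i}$. Call $W$ *balanced* if all sectors have equal dimension and $\operatorname{Tr}W(h)=0$ for all $h\in\mathcal C$. The doubled and regular representations are balanced. Writing $\Delta=\dim W$, set
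$$\rho_h=\frac{I+W(h)}{\Delta}\quad(h\in\mathcal C),\qquad \rho_e=\frac I\Delta .$$
In the regular representation these are the coset states of $\{e,h\}$ and of the trivial subgroup.

*Ledgers.* Expanding $\rho_h^{\otimes m}$ gives one term for each subset of copies. We track the subsets that a learner may still be able to use.

**Definition III.1 (Ledger).** A ledger is a list of parities $\pi^1,\dots,\pi^\ell$ together with a subspace $V\le\mathbb Z_2^\ell$. We denote it by $V$. Appending a parity $\pi$ gives the ledger $V^{+\pi}$, with subspace $V\oplus\mathbb Z_2$.

Entry $j$ comes with a *reference register* carrying the conjugate representation $\overline W_{\pi^j}$. For $S\in\mathbb Z_2^\ell$ and $h\in\mathcal C$, define
$$W^S(g)=\bigotimes_{j:S_j=1}\overline W_{\pi^j}(g),\qquad X_h^V=\sum_{S\in V}W^S(h).$$
Then $0\le X_h^V\le2^{\dim V}$, and appending $\pi$ multiplies $X_h^V$ by the tensor factor $I+\overline W_\pi(h)$.

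Each site defines a symmetric bilinear form $b_i(S,S')=\sum_j\pi_i^jS_jS_j'$ over $\mathbb Z_2$. The *cost* of a ledger is
$$\kappa(V)=\sum_{i=1}^N\operatorname{rank}(b_i|_V).$$

*Twirls.* Central elements act as signs on each reference. Conjugation by $W^S(g)$ therefore depends only on the image $x\in\mathbb Z_2^{2N}$ of $g$. These conjugations commute and are additive in both $S$ and $x$, so they define an action of $V\otimes\mathbb Z_2^{2N}$. Let $\mathcal T_V$ be the average over this action. Every operator $\mathcal T_V(Y)$ commutes with $W^S(g)$ for $S\in V$.

**Lemma III.1 (Twirl bounds).** Let $Y\ge0$ and $\beta=4^N/|\mathcal C|=3(4/3)^N$. Then, for every $S$,
$$\mathbb E_h\,W^S(h)\,\mathcal T_V(Y)\,W^S(h)\le\beta\,\mathcal T_{V+\langle S\rangle}(Y),\tag{1}$$
$$\|\mathcal T_V(Y)\|\le2^{-\kappa(V)}\operatorname{Tr}Y.\tag{2}$$

*Proof.* For (1), enlarge the sum over $\mathcal C$ to a sum over $\mathbb Z_2^{2N}$. All added terms are positive, and $\mathcal T_{\langle S\rangle}\mathcal T_V=\mathcal T_{V+\langle S\rangle}$.

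For (2), let $\omega$ be the symplectic form on $\mathbb Z_2^2$. The operators associated with $(S,x)$ and $(S',x')$ commute up to the sign
$$(-1)^{\sum_i b_i(S,S')\,\omega(x_i,x_i')}.$$
The commutator form on $V\otimes\mathbb Z_2^{2N}$ is thus $\bigoplus_i b_i\otimes\omega$, of rank $2\kappa(V)$. A symplectic basis gives a Pauli algebra on $\kappa(V)$ qubits. Twirling over it traces these qubits out and replaces them by $2^{-\kappa(V)}I$. The remaining twirl cannot increase the norm. ∎

*Constants.* We fix
$$d=\lfloor N/400\rfloor,\quad B=2^{d+1},\quad\theta=2^{-0.43N},$$
$$\zeta=2^{-0.007N},\quad\eta=2^d\exp(-N/200),\quad\delta=2^{-N/500}.$$
Since $\log_2(4/3)<0.4151$ and $\exp(-N/200)\le2^{-0.0072N}$,
$$\sqrt{\beta\theta}\le\zeta,\qquad B\zeta+2B\eta\le\delta/2.\tag{3}$$
We have not optimized these constants.

## IV. Main theorem and supporting results

**Theorem 1 (Mixed states and coset states).** Let $W$ be balanced. Consider a learner with $q\le N^2/20000$ qubits of memory that receives $m$ copies, and let $p_h$ be its acceptance probability on $\rho_h$. Then
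$$|\mathbb E_h\,p_h-p_e|\le(m+1)\,2^{-N/500}.$$

One cannot prove this by discarding the terms of $\rho_h^{\otimes m}$ that involve many copies. Bell measurements can merge any number of copies into at most $N$ qubits while preserving their joint stabilizer. We instead bound the number of *linearly independent* subsets that the learner can use.

*A small memory supports only cheap ledgers.* Let $Z_h$, for $h\in\mathcal C\cup\{e\}$, be Hermitian contractions on a space of dimension at most $2^q$. Put
$$O(V)=\mathbb E_h\,X_h^V\otimes Z_h-I\otimes Z_e.\tag{4}$$

**Proposition IV.1 (Localization).** Every ledger $V$ has a subspace $U\le V$ such that
$$\kappa(U)\le q+0.43N\dim U,\qquad\lambda_{\max}O(V)\le\lambda_{\max}O(U)+2^{\dim V}\zeta.$$

*Large cheap ledgers are hard to reach.* The subspace $U$ may depend on all the parities. We therefore use a potential that controls every subspace at once:
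$$\Phi(V)=\sum_{0\ne U\le V}\exp\!\Big(\frac{0.45N\dim U-\kappa(U)}5\Big),\qquad\varphi(V)=\min\{1,\Phi(V)\}.$$
We have $\varphi(0)=0$, and $\varphi(U)\le\varphi(V)$ for $U\le V$. Moreover,
$$\varphi(U)<1\ \Longrightarrow\ \kappa(U)\ge0.45N\dim U.\tag{5}$$

**Proposition IV.2 (Slow growth).** If $\dim V\le d$ and $\pi$ is uniform, then $\mathbb E_\pi\,\varphi(V^{+\pi})\le\varphi(V)+2\eta$.

*Proof of Theorem 1.* For a record $\tau$ of length $j$, let $0\le Z_{\tau,h}\le I$ be the effect on $Q$ describing eventual acceptance when all remaining copies are $\rho_h$. Let $O_\tau(V)$ be the operator (4) built from these effects. We prove by backward induction on $j$ that every ledger with $\dim V\le d$ satisfies
$$O_\tau(V)\le B\varphi(V)+(m-j+1)\delta.\tag{6}$$

At $j=m$, all the $Z_{\tau,h}$ equal one scalar, so Proposition IV.1 applies with $q=0$. By (5), its subspace satisfies either $U=0$ or $\varphi(U)=1$. In the first case $O_\tau(U)=0$. In the second, $O_\tau(U)\le B=B\varphi(V)$. This proves (6).

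Now let $j<m$. Fix a parity $\pi$ and an outcome $o$, and apply Proposition IV.1 to $O_{\tau o}(V^{+\pi})$. If $\varphi(U)=1$, then $O_{\tau o}(U)\le B=B\varphi(U)$. Otherwise (5) gives $0.02N\dim U\le q$, so $\dim U\le d$ and the induction hypothesis applies. In both cases,
$$O_{\tau o}(V^{+\pi})\le B\varphi(V^{+\pi})+(m-j)\delta+B\zeta.\tag{7}$$

Let $|\Omega_\pi\rangle$ be maximally entangled between the new reference and sector $\pi$ of the new copy. Because the sectors have equal dimension,
$$\operatorname{Tr}_C(Y\rho_h)=\mathbb E_\pi\langle\Omega_\pi|(I+\overline W_\pi(h))\otimes Y|\Omega_\pi\rangle$$
for every operator $Y$ on $QC$. For $\rho_e$, omit $\overline W_\pi(h)$. It follows that
$$O_\tau(V)=\mathbb E_\pi\Big\langle\Omega_\pi\Big|\sum_o(\mathrm{id}\otimes\mathcal N_{\tau,o}^\dagger)\big(O_{\tau o}(V^{+\pi})\big)\Big|\Omega_\pi\Big\rangle.$$
The maps $\mathcal N_{\tau,o}^\dagger$ are completely positive, and their sum is unital. So (7), Proposition IV.2 and (3) give (6).

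For the empty record and the empty ledger, (6) gives $\mathbb E_hp_h-p_e\le(m+1)\delta$. Exchanging acceptance and rejection gives the other sign. ∎

*Graph isomorphism.* The standard reduction from isomorphism of rigid graphs leads to the following HSP in $S_n\wr\mathbb Z_2$. One must distinguish the trivial subgroup from a subgroup generated by an element $(u,u^{-1};\mathrm{swap})$ [6].

**Corollary IV.1.** There is a constant $c>0$ such that any learner that solves this HSP from coset states with success probability $2/3$ needs more than $cn^2$ qubits of memory or at least $2^{cn}$ copies.

*Proof.* Let $N=\lfloor n/4\rfloor+1$, so that $\mathcal D_4^{N-1}\le S_n$. Every $h=(r,u)\in\mathcal C$ lies in $G_0=\langle r\rangle\times\mathcal D_4^{N-1}$. Given a coset state over $\mathcal D_4^N$, measure its left coset of $G_0$ and translate back. This gives the coset state over $G_0$.

Embed $G_0$ in $S_n\wr\mathbb Z_2$ by sending $r$ to the swap and $g$ to $(g,g)$. Since $u=u^{-1}$, the image of $h$ has the required form. Left multiplication by a uniformly random element now gives the coset state over the larger group, as in the transfer lemma of [6]. These steps act on one copy at a time and do not depend on $h$, so Theorem 1 applies. ∎

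The memory bound is tight up to a factor $O(\log^2n)$, since $O(n\log n)$ coset states suffice when measured jointly (see [6]).

## V. Proofs

### A. A small memory supports only cheap ledgers

*Proof of Proposition IV.1.* Let $\psi$ be a unit eigenvector of $O(V)$ with the largest eigenvalue $\mu$. Let $\Pi$ project onto the support of its reduced state on the references. The Schmidt decomposition gives $\operatorname{Tr}\Pi\le2^q$. Define
$$f(U)=\langle\psi|\mathcal T_U(\Pi)|\psi\rangle,$$
and choose $U\le V$ to maximize $f(U)\theta^{-\dim U}$. Since $f(0)=1$, maximality and (2) give
$$\theta^{\dim U}\le f(U)\le2^{q-\kappa(U)}.$$
This is the bound on $\kappa(U)$.

Put $E=\mathcal T_U(\Pi)$ and $\psi'=\sqrt E\,\psi$, so that $\|\psi'\|^2=f(U)$. Since $E$ commutes with $O(U)$, the eigenvalue equation gives
$$\mu f(U)=\langle\psi'|O(U)|\psi'\rangle+\sum_{S\in V\setminus U}\mathbb E_h\langle\psi|EW^S(h)\otimes Z_h|\psi\rangle.\tag{8}$$
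For $S\notin U$, maximality gives $f(U+\langle S\rangle)\le\theta f(U)$. By Cauchy–Schwarz and (1), the corresponding term of (8) has modulus at most
$$\sqrt{f(U)}\,\Big(\mathbb E_h\|\sqrt E\,W^S(h)\psi\|^2\Big)^{1/2}\le\sqrt{\beta f(U)f(U+\langle S\rangle)}\le\zeta f(U).$$
Dividing (8) by $f(U)>0$ completes the proof. ∎

The error in this argument is proportional to $f(U)$. This matters because $f(U)$ can be as small as $2^{-\Theta(N^2)}$.

### B. Large cheap ledgers are hard to reach

*Proof of Proposition IV.2.* Subspaces of $V$ keep their cost in $V^{+\pi}$. Every other subspace of $V^{+\pi}$ has the form
$$U=U_0\oplus\langle(S,1)\rangle,\qquad U_0\le V,\quad S\in V.$$
Fix $U_0$ and $S$. In a compatible basis, the matrix of $b_i|_U$ is
$$\begin{pmatrix}A&v\\v^{\mathsf T}&z+\pi_i\end{pmatrix},$$
where $A$ is the matrix of $b_i|_{U_0}$, and $A,v,z$ do not depend on $\pi$.

Its rank is at least $\operatorname{rank}A$. Equality requires $v=Aw$ and $z+\pi_i=w^{\mathsf T}Aw$ for some $w$. As $A$ is symmetric, $w^{\mathsf T}Aw$ is the same for all solutions of $Aw=v$. Equality therefore holds for at most one value of $\pi_i$.

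The bits $\pi_i$ are independent, so $\kappa(U)-\kappa(U_0)$ stochastically dominates a $\mathrm{Binomial}(N,1/2)$ variable. Hence
$$\mathbb E_\pi\exp\!\Big(\frac{0.45N-\kappa(U)+\kappa(U_0)}5\Big)\le\big(\exp(-0.01)\cosh0.1\big)^N\le\exp(-N/200).$$
Sum over $U_0$, including $U_0=0$, and over at most $2^d$ choices of $S$. This gives
$$\mathbb E_\pi\Phi(V^{+\pi})\le\Phi(V)+\eta\,(1+\Phi(V)).$$
The proposition follows when $\Phi(V)<1$, and is immediate otherwise. ∎

## VI. Extension to pure states

Copies of a pure state give the learner more power. For example, it can store one copy and compare it with a much later one by a swap test. We now show that the memory requirement is still quadratic.

**Theorem 2 (Pure states).** Let $W$ be balanced, with $\Delta\ge2^{5N}$. For $h\in\mathcal C\cup\{e\}$, draw a single Haar-random unit vector $|\Psi\rangle$ from the fixed space of $W(h)$. Let $p_h$ be a learner's acceptance probability on $m$ copies of it, averaged over $|\Psi\rangle$. If $q\le N^2/10^5$ and $m\le2^{N/1000}$, then
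$$|\mathbb E_h\,p_h-p_e|\le(m+2)\,2^{-N/500}.$$

**Corollary VI.1 (Multiple-Squares StateHSP).** There is a constant $c>0$ such that any learner with at most $cN^2$ qubits of memory that solves Definition I.1, with $\varepsilon=1/3$ and success probability $2/3$, uses at least $2^{cN}$ copies.

*Proof.* Call the number of sites $N'$, and put $N=\lfloor N'/3\rfloor$. Let $W$ be the doubled representation on the first $N$ sites, tensored with the identity on the rest. It is balanced and has $\Delta=4^{N'}\ge2^{6N}$.

We first check the promise. The normalized character $\chi$ of $U_2^{N'}$ vanishes unless every component is a rotation, and $|\chi(g)|\le1/2$ for $g\ne e$. For $h\in\mathcal C$, the mean of $\langle\Psi|U_2^{N'}(g)|\Psi\rangle$ is $\chi(g)+\chi(gh)$. At most one of these terms is nonzero, because $h_1=r$. By Lévy's concentration lemma and a union bound, all $8^{N'}$ overlaps lie within $0.01$ of their means with probability $1-o(1)$. The promise then holds.

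Run the learner. If its answer $\hat h$ lies in $\mathcal C$, measure $W(\hat h)$ on one more copy and accept on outcome $+1$. Reject in all other cases. Then $p_h\ge2/3-o(1)$ for $h\in\mathcal C$. For $h=e$, the same concentration bound gives $p_e\le0.505+o(1)$. Theorem 2 finishes the proof. ∎

The same instances give a bound for shadow tomography. Estimating all $|\langle\Psi|P|\Psi\rangle|$, $P\in\{I,X,TXT^\dagger\}^{\otimes n}$, to accuracy $1/4$ distinguishes the two ensembles. It therefore needs $\Omega(n^2)$ qubits of memory or $2^{\Omega(n)}$ copies. For Pauli observables, $n$ qubits of memory and $O(n)$ copies suffice [17].

To prove Theorem 2 we supplement the ledger with a few *live* references. These are kept in the symmetric subspace, as in lazy sampling of Haar-random states [18]. The new step is to show that most of them can be moved into the ledger.

### A. Live references

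A live reference carries the whole representation $\overline W$. On it, put $X_h=I+\overline W(h)$ for $h\in\mathcal C$, and $X_e=I$. For a set $L$ of such registers, let $\Sigma_L$ be the sum of all permutations of $L$, and define
$$Y_h^L=\Sigma_LX_h^{\otimes L},\qquad0\le Y_h^L\le|L|!\,2^{|L|}.$$

Adding a register $n$ gives $\Sigma_{L\cup n}=(I+\sum_{i\in L}(i\,n))\Sigma_L$. For $h\in\mathcal C$, we have $\operatorname{Tr}X_h=\Delta$ and $X_h^2=2X_h$, so
$$\operatorname{Tr}_nY_h^{L\cup n}=(\Delta+2|L|)\,Y_h^L.$$
For $h=e$, the factor is $\Delta+|L|$. Thus, for disjoint sets with $|L|+|F|\le2^N$,
$$\Delta^{-|F|}\operatorname{Tr}_FY_h^{L\cup F}\le2Y_h^L\le|L|!\,2^{|L|+1}.\tag{9}$$

Fix a record $\tau$ of length $j$. Let $0\le A_\tau\le I$ be the acceptance effect on $Q$ and the $m-j$ remaining copies. Let $|\Omega_F\rangle$ maximally entangle those copies with a set $F$ of future references. Define
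$$\Gamma_{\tau,h}^L=\frac1{|L|!}\langle\Omega_F|Y_h^{L\cup F}\otimes A_\tau|\Omega_F\rangle,$$
$$O_\tau(V,L)=\mathbb E_h\,X_h^V\otimes\Gamma_{\tau,h}^L-I\otimes\Gamma_{\tau,e}^L.$$
These operators are supported on vectors symmetric in $L$. By (9), $0\le\Gamma_{\tau,h}^L\le2^{|L|+1}$.

The parities of live references may be in superposition, so the potential becomes an operator. If $P_\lambda$ projects onto the list $\lambda$ of parities of $L$, put
$$\hat\varphi(V,L)=\sum_\lambda\varphi(V^{+\lambda})P_\lambda.$$
Here $V^{+\lambda}$ appends all the parities in $\lambda$. This operator commutes with permutations of $L$.

Set $a_0=\lfloor N/10^5\rfloor$. Call $(V,L)$ *admissible* if $\dim V\le200a_0$ and $|L|\le a_0$. Our parameters satisfy
$$202a_0+5\le d,\qquad q+2N(a_0+1)\le4Na_0.\tag{10}$$
From now on, inequalities for $O_\tau(V,L)$ are understood on vectors symmetric in $L$.

### B. Localization is still possible

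**Proposition VI.1.** Fix $\tau$ and $z\ge0$. Suppose that $O_\tau(V,L)\le B\hat\varphi(V,L)+z$ for every admissible pair. Then
$$O_\tau(V,L)\le B\hat\varphi(V,L)+z+2^d\zeta$$
whenever $\dim V\le200a_0$ and $a:=|L|\le a_0+1$.

*Proof.* Let $\psi$ be a unit eigenvector of $O_\tau(V,L)-B\hat\varphi(V,L)$ with the largest eigenvalue $\mu$ on the symmetric subspace. Let $\Pi$ project onto its support on the ledger and live references. Again $\operatorname{Tr}\Pi\le2^q$.

*Step 1: choosing what to keep.* Consider triples $t=(L',\lambda,U)$ of the following form:

- $L'\subseteq L$ is the set of references that stay live;
- $\lambda$ is a list of parities for $K=L\setminus L'$;
- $U$ is a subspace of the ledger $V^{+\lambda}$.

Let $\mathcal R_{L'}(Y)=\operatorname{Tr}_{L'}Y\otimes I/\Delta^{|L'|}$, and define
$$E_t=\mathcal T_U\mathcal R_{L'}(P_\lambda\Pi P_\lambda),\qquad f_t=\langle\psi|E_t|\psi\rangle.$$
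Choose $t$ to maximize $f_t\,\theta^{-\dim U}2^{N|L'|}$. Write $E=E_t$, $f=f_t$, $a'=|L'|$ and $\psi'=\sqrt E\,\psi$.

Some list of parities for all of $L$ has $\|P_\lambda\psi\|^2\ge2^{-Na}$. Since $\Pi\otimes I\ge|\psi\rangle\langle\psi|$, the triple $(\varnothing,\lambda,0)$ shows that the maximum is at least $2^{-2Na}$. On the other hand, (2) gives $f\le2^{q-\kappa(U)}\Delta^{-a'}$. Together with (10), this gives
$$\kappa(U)-0.43N\dim U+4Na'\le4Na_0.\tag{11}$$

If $\varphi(U)<1$, then (5) and (11) show that $(U,L')$ is admissible. If $\varphi(U)=1$, then $\hat\varphi(U,L')=I$ and $O_\tau(U,L')\le2^{\dim U+a'+1}\le B$. The vector $\psi'$ is symmetric in $L'$ and has parities $\lambda$ on $K$. In both cases, therefore,
$$\langle\psi'|O_\tau(U,L')-B\hat\varphi(U,L')|\psi'\rangle\le zf.\tag{12}$$

The operator $E$ is supported on $P_\lambda$ and acts trivially on $L'$, so it commutes with $\hat\varphi(V,L)$. Monotonicity of $\varphi$ then gives
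$$\langle\psi|E\hat\varphi(V,L)|\psi\rangle\ge\langle\psi'|\hat\varphi(U,L')|\psi'\rangle.\tag{13}$$
We have $\mu f=\langle\psi|E\,(O_\tau(V,L)-B\hat\varphi(V,L))|\psi\rangle$. By (12) and (13), it remains to prove
$$\big|\langle\psi|EO_\tau(V,L)|\psi\rangle-\langle\psi'|O_\tau(U,L')|\psi'\rangle\big|\le2^d\zeta f.\tag{14}$$

*Step 2: expanding the permutations.* Put $\xi=\psi\otimes\Omega_F$. For $J\subseteq K$ and an injection $\iota:J\to F$, let $\sigma_\iota$ swap each register $i\in J$ with $\iota(i)$. Write $k=|J|$. Then
$$\frac1{a!}\Sigma_{L\cup F}\,\xi=\sum_{J,\iota}\frac1{(a'+k)!}\Sigma_{L'\cup F}\,\sigma_\iota\xi.\tag{15}$$

To see this, recall that $\xi$ is symmetric in $L$. The left side counts once each placement of the contents of $F$ among the positions $L\cup F$. The pair $(J,\iota)$ specifies which of those contents land in $K$, and where. The operator $\Sigma_{L'\cup F}$ then produces each compatible placement $(a'+k)!$ times.

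Also, $X_h^V\otimes X_h^{\otimes K}=\sum_{S\in V\oplus\mathbb Z_2^K}W^S(h)$, where we let $W^S(h)$ act through all of $\overline W$ on $K$. Hence $\langle\psi|E(X_h^V\otimes\Gamma_{\tau,h}^L)|\psi\rangle$ is the sum over $J,\iota,S$ of
$$\frac1{(a'+k)!}\langle\xi|E\,W^S(h)\,Y_h^{L'\cup F}A_\tau\,\sigma_\iota|\xi\rangle.\tag{16}$$
The contribution of $h=e$ has the same expansion with only $S=0$. In the terms with $J=\varnothing$ and $S\in U$, the operator $E$ commutes with all other factors. These terms give exactly $\langle\psi'|O_\tau(U,L')|\psi'\rangle$.

*Step 3: bounding the other terms.* Abbreviate $Y=Y_h^{L'\cup F}$, and put $\xi'=\sqrt E\,W^S(h)\sigma_\iota\xi$. The positive operator $Y$ commutes with $E$, $W^S(h)$ and $A_\tau$. So (16) has modulus at most
$$\frac{\|\sqrt Y\sqrt E\,\xi\|\;\|\sqrt Y\,\xi'\|}{(a'+k)!}.$$
Apply (9), tracing out $F$ in the first norm and the untouched registers $F\setminus\iota(J)$ in the second. This gives
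$$\|\sqrt Y\sqrt E\,\xi\|^2\le a'!\,2^{a'+1}f,\qquad\|\sqrt Y\,\xi'\|^2\le(a'+k)!\,2^{a'+k+1}\|\xi'\|^2.$$
Thus (16) has modulus at most $2^{a+1}\sqrt f\,\|\xi'\|$.

After the swap, the registers $J$ are maximally mixed and independent of the ledger and of $L\setminus J$. Therefore
$$\|\xi'\|^2=\langle\psi|\mathcal R_J\big(W^S(h)EW^S(h)\big)|\psi\rangle.$$
If $J=\varnothing$ and $S\notin U$, then (1) and maximality give $\mathbb E_h\|\xi'\|^2\le\beta\theta f\le\zeta^2f$.

Suppose instead that $k\ge1$. Delete the coordinates $J$ from $U+\langle S\rangle$ and from $\lambda$, obtaining $U''$ and $\lambda''$. Let $t''=(L'\cup J,\lambda'',U'')$. The partial trace over $J$ removes the action of the twirl on $J$. Dropping the parity projection on $J$ can only increase this partial trace. With (1), we obtain
$$\mathbb E_h\|\xi'\|^2\le\beta f_{t''}.$$
Since $\dim U''\ge\dim U-k$, maximality gives $f_{t''}\le(\theta^{-1}2^{-N})^kf=2^{-0.57Nk}f$. Hence
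$$\mathbb E_h\|\xi'\|^2\le2^{-0.15Nk}f.$$
The same bound holds for $h=e$, where $S=0$ and (1) is not needed.

There are at most $(am)^k$ pairs $(J,\iota)$ with $|J|=k$, and $\sum_{k\ge1}(am)^k2^{-0.075Nk}\le\zeta$. There are at most $2^{\dim V+a}$ choices of $S$. The total error is therefore at most
$$2^{a+1}\big(2\cdot2^{\dim V+a}+1\big)\zeta f\le2^{\dim V+2a+3}\zeta f\le2^d\zeta f,$$
by (10). This proves (14). ∎

### C. Completing the induction

*Proof of Theorem 2.* We show that, for every record $\tau$ of length $j$ and every admissible pair,
$$O_\tau(V,L)\le B\hat\varphi(V,L)+(m-j+1)\delta.\tag{17}$$

At $j=m$, the effect $A_\tau$ is a scalar, and $\Gamma_{\tau,h}^L=A_\tau X_h^{\otimes L}$ on the symmetric subspace. So $O_\tau(V,L)$ is the restriction of an operator that is block diagonal in the parities $\lambda$ of $L$. Its blocks are the operators (4) for the ledgers $V^{+\lambda}$, which have dimension at most $d$. The base case of (6) gives (17).

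For $j<m$, make the reference $n$ of the next copy live. The definitions give
$$O_\tau(V,L)=(|L|+1)\Big\langle\Omega_n\Big|\sum_o(\mathrm{id}\otimes\mathcal N_{\tau,o}^\dagger)\big(O_{\tau o}(V,L\cup n)\big)\Big|\Omega_n\Big\rangle.\tag{18}$$
Let $P$ be the symmetric projector on $L\cup n$. By induction and Proposition VI.1,
$$O_{\tau o}(V,L\cup n)\le P\big(B\hat\varphi(V,L\cup n)+z\big),\qquad z=(m-j)\delta+2^d\zeta\le1.$$

Suppose that $D=\sum_{\lambda,\pi}D(\lambda,\pi)P_\lambda\otimes P_\pi$ is permutation invariant and $0\le D\le I$. Then $\operatorname{Tr}_n[(i\,n)D]=\sum_\lambda D(\lambda,\lambda_i)P_\lambda\le I$. On vectors symmetric in $L$, it follows that
$$(|L|+1)\langle\Omega_n|PD|\Omega_n\rangle=\frac1\Delta\operatorname{Tr}_n\Big[\Big(I+\sum_{i\in L}(i\,n)\Big)D\Big]\le\frac{\operatorname{Tr}_nD+|L|}\Delta.$$
Apply this to $D=I$ and to $D=\hat\varphi(V,L\cup n)$. For the latter, Proposition IV.2 gives $\Delta^{-1}\operatorname{Tr}_nD\le\hat\varphi(V,L)+2\eta$. Substituting in (18),
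$$O_\tau(V,L)\le B\hat\varphi(V,L)+z+2B\eta+(B+1)a_0/\Delta.$$
The last term is at most $\delta/2$, so (3) proves (17).

Finally, take the record, the ledger and $L$ to be empty. If the fixed space has dimension $\Delta'\in\{\Delta/2,\Delta\}$, the Haar moment formula [19] reads
$$\Delta^{-m}(Y_h^F)^{\mathsf T}=\prod_{i<m}\Big(1+\frac i{\Delta'}\Big)\ \mathbb E\,|\Psi\rangle\langle\Psi|^{\otimes m}.$$
The scalar factor lies in $[1,1+\delta]$. Evaluating (17) on the initial memory state gives $\mathbb E_hp_h-p_e\le(m+2)\delta$. Exchanging acceptance and rejection completes the proof. ∎

## VII. Conclusion

The quadratic storage in the algorithm of Ref. [3] is a property of the problem. With $O(N^2)$ qubits, a T-conjugated stabilizer can be learned by constant-depth circuits. With a sufficiently small constant fraction of that memory, even detecting one takes exponentially many copies.

Two questions remain. For graph isomorphism, the memory needed to process coset states lies between $\Omega(n^2)$ and $O(n^2\log^2n)$. Closing this gap by our method would require localization for twirls that do not commute. Our bounds also concern copies of states. Whether they extend to arbitrary queries to a hiding function, with classical memory still free, is open.
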